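\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\one{\mathbb I}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cM{\mathcal M}
\def\cT{\mathcal T}
\def\lo{\underline{\pi}}
\def\hi{\overline{\pi}}

\title{On an arbitrary number of disorders\\ between two regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The transition law of an observed sequence alternates between two known, mutually absolutely continuous Markov kernels. The number of disorders is arbitrary, and their moments may depend on earlier observations. After each observation the current regime has to be named. We solve three formulations of this problem exactly, by means of the sum of log-likelihood ratios reflected at two barriers.

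The main result concerns independent observations or, more generally, kernels for which the law of the likelihood ratio does not depend on the state. The error rates and the delays per disorder that can be guaranteed are precisely those obtained by running sequential tests backwards in time. Every rule with constant barriers is Wald's test run backwards, and it minimizes both delays at once among all rules whose error rates are no greater. The Wald--Wolfowitz theorem follows as a corollary.

For general kernels and known intensities of disorders, with sum at most one, a single reflected statistic is minimax at every moment and for every loss on a finite set of decisions. If only a bound on the mean number of disorders is known, a reflected statistic is minimax on every finite horizon, for bounded additive losses which may include costs of alarms.
\end{abstract}

\noindent\emph{MSC:} Primary 60G40, 62L10; Secondary 62C20, 62M20.

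\section{Introduction}

Let the random variables $X_1,X_2,\ldots$ be observed one at a time. Each is generated from its predecessor by one of two transition laws, and the law in force is exchanged at unobserved moments $\theta_1<\theta_2<\ldots$, the disorders. Neither the moments nor their number is known. The task is to say, after every observation, which law is in force.

This is the position of an observer who must recognize the beginnings and the ends of recurring epidemics, or who sorts the output of a plant that repeatedly goes out of adjustment and recovers. A segment may end before it has been noticed, and a false alarm must be withdrawn on the evidence of the data alone. The problem therefore does not split into successive problems with one disorder.

For one disorder several exact solutions are known. Shiryaev~\cite{shi} solved the Bayesian problem with a geometric \emph{a priori} distribution, and Bojdecki~\cite{boj} treated the probability maximizing criterion. Moustakides~\cite{mou86} proved that the cumulative sum of Page~\cite{page} is optimal in the sense of Lorden~\cite{lor}, which amounts to letting the disorder depend on the past observations (see~\cite{rit,mou08}). Two disorders were studied by Yoshida~\cite{yos} and by Szajowski~\cite{sza}, whose paper is our starting point. In his model the segments are Markov and their number is random, but at most three. He remarks that more disorders and more general \emph{a priori} distributions can be admitted, the latter at the price of more complicated formulae. Optimal rules for one alarm against transient changes are given by Tartakovsky et al.~\cite{tar} and by Tajer and Heydari~\cite{taj}.

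For an unbounded number of disorders, optimal tracking rules have been found when the regime is a Markov chain with known law (Bayraktar and Ludkovski~\cite{bay}, Gapeev~\cite{gap}, Muravlev, Urusov and Zhitlukhin~\cite{mur}). Khasminskii and Zeitouni~\cite{kha} found the asymptotic error for rare transitions, and Gafni, Iyengar and Zeevi~\cite{gaf} study the order of the minimax regret when the levels are unknown. The cumulative sum with two barriers is a known procedure (Gandy and Lau~\cite{gan}, Marano and Sayed~\cite{mar}), and Lau and Gandy~\cite{lau} proved an optimality property of Lorden's type for its signals. We know of no earlier determination of the best possible compromise between the errors inside the segments and the errors caused by the disorders, when the law of the disorders is not given.

This paper determines that compromise for two regimes and disorders which may depend on the past. Say that a rule has error rates $\alpha_0,\alpha_1$ and delays $d_0,d_1$ if, however the disorders are produced, the expected number of its errors in regime $i$ is at most $\alpha_i$ per observation plus $d_i$ per segment. For independent observations we prove that such a rule exists \emph{if and only if} there is a sequential test of the two laws with error probabilities at most $\alpha_i$ and expected sample sizes at most $1+d_i$. Moreover, every cumulative sum with two constant barriers minimizes $d_0$ and $d_1$ simultaneously, given its error rates. This is the main result, Theorem~\ref{main}. Its proof does not use the theorem of Wald and Wolfowitz~\cite{ww}, which we obtain from it. General Markov segments are the subject of Theorems~\ref{intens} and~\ref{general}. The problems are formulated in Section~\ref{form}.

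Three ideas are borrowed. Disorders which reflect the \emph{a posteriori} probability at one barrier were introduced by Ritov~\cite{rit}. One step of the construction in Section~\ref{known} is the censoring of a likelihood ratio, due to Huber~\cite{hub}. The relation between reflected and absorbed random walks is classical (Siegmund~\cite{sie}), and Johnson~\cite{joh} already read a cumulative sum chart as a reversed sequential test.

\section{Formulation of tracking problems}\label{form}

Let $f^0_x(y)$ and $f^1_x(y)$ be jointly measurable transition densities on a $\sigma$-finite measure space $(\mathbb E,\mathcal B,\mu)$, with $\{f^0_x>0\}=\{f^1_x>0\}$ for each $x$. Fix $X_0=x_0$ and put
\[
\xi_n=\log\frac{f^1_{X_{n-1}}(X_n)}{f^0_{X_{n-1}}(X_n)},\qquad \cF_n=\sigma(X_1,\ldots,X_n).
\]
The regime at the moment $n$ is $S_n\in\{0,1\}$. A \emph{mechanism} of disorders consists of an unobserved auxiliary variable $U$ and measurable functions
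\[
S_0=\sigma_0(U),\qquad S_n=\sigma_n(U,X_1,\ldots,X_{n-1}).
\]
Given $\cH_{n-1}=\sigma(U)\vee\cF_{n-1}$, the variable $X_n$ has the density $f^{S_n}_{X_{n-1}}$. Every \emph{a priori} distribution of the number and the moments of disorders is a mechanism. A \emph{rule} is a sequence of decisions $g_n$, each a function of $X_1,\ldots,X_n$ and of an independent randomization.

A measurable map $\zeta$ on $\mathbb E$ is called a \emph{state} if, in each regime, the conditional law of $(\xi_n,\zeta(X_n))$ given $X_{n-1}=x$ is a kernel evaluated at $\zeta(x)$. The identity is always a state. A constant map is a state under the following condition, which is used only in Section~\ref{free}.
\begin{itemize}
\item[(H)] In regime $i$ the conditional law $Q_i$ of $\xi_n$ does not depend on $X_{n-1}$, and $Q_0\neq Q_1$.
\end{itemize}
In this case $Q_1(dz)=e^zQ_0(dz)$. The condition holds for independent observations with different laws, and for sequences $X_n=\varphi(X_{n-1})+\varepsilon_n$ in which a disorder changes the law of $\varepsilon_n$ (cf.~\cite{mou98}).

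For a horizon $N$, let $\kappa$ be the number of $n\in\{1,\ldots,N\}$ with $S_n\ne S_{n-1}$. Let $N_i$ be the number of terms equal to $i$ in $S_1,\ldots,S_N$, and $K_i$ the number of maximal runs of such terms, the \emph{segments} of type $i$. If $g_n\in\{0,1\}$, let
\[
M_i=\sum_{n=1}^N\one_{\{S_n=i,\ g_n\neq i\}}.
\]

\subsection{Known intensities of disorders}
Fix a state $\zeta$ and write $Y_n=\zeta(X_n)$. Let $\pi_0\in[0,1]$, and let $r^0_n,r^1_n$ be nonnegative measurable functions with $r_n^0+r_n^1\le1$. Denote by $\cM$ the class of all mechanisms such that
\begin{equation}\label{class}
\bP(S_0=1)=\pi_0,\qquad \bP(S_n\neq i\mid S_{n-1}=i,\,Y_{n-1})=r_n^i(Y_{n-1}).
\end{equation}
Nothing else is assumed about the joint law of the disorders. We look for decisions which minimize $\sup_{\cM}\bE L(S_n,g_n)$ for a given loss $L$.

\subsection{No \emph{a priori} information}
A rule with values in $\{0,1\}$ \emph{attains} the vector $(\alpha_0,\alpha_1,d_0,d_1)\in[0,\infty)^4$ if
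\begin{equation}\label{attain}
\bE M_i\le \alpha_i\,\bE N_i+d_i\,\bE K_i,\qquad i=0,1,
\end{equation}
for every mechanism and every $N$. We look for all attainable vectors, and for the rules with the smallest delays $d_i$ at given error rates $\alpha_i$.

\subsection{Bounded mean number of disorders}\label{third}
Fix $N$ and $\bP(S_0=1)=\pi_0$. Let the decisions belong to a finite set $G$, with $g_0$ given, and let
\[
\mathcal L=\sum_{n=1}^N L_n(S_n,X_n,g_{n-1},g_n),
\]
where the $L_n$ are bounded and measurable. The dependence on $g_{n-1}$ allows costs of alarms. In this problem $S_n$ may depend on $g_1,\ldots,g_{n-1}$ as well. For $k>0$ we look for a rule which minimizes the supremum of $\bE\mathcal L$ over the mechanisms with $\bE\kappa\le k$.

\section{On reflected \emph{a posteriori} processes}

Let $a_n\le b_n$ be $\cF_{n-1}$-measurable, with values in $[-\infty,\infty]$. The \emph{two-barrier statistic} starts from a constant $W_0$ and follows the recursion
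\begin{equation}\label{W}
W_n=\min\{b_n,\max\{a_n,W_{n-1}\}\}+\xi_n .
\end{equation}
Let $\Pi_n,\lo_n,\hi_n$ be the images of $W_n,a_n,b_n$ under $w\mapsto 1/(1+e^{-w})$. Then \eqref{W} becomes
\begin{equation}\label{Pi}
\widehat\Pi_n=\min\{\hi_n,\max\{\lo_n,\Pi_{n-1}\}\},\qquad
\Pi_n=\frac{\widehat\Pi_ne^{\xi_n}}{1-\widehat\Pi_n+\widehat\Pi_ne^{\xi_n}} .
\end{equation}

The \emph{reflecting mechanism} for these barriers has $\bP(S_0=1)=\Pi_0$ and acts at the moment $n$ as follows, using a fresh randomization.
\begin{itemize}
\item If $S_{n-1}=0$ and $\Pi_{n-1}<\lo_n$, a disorder occurs with probability $(\lo_n-\Pi_{n-1})/(1-\Pi_{n-1})$.
\item If $S_{n-1}=1$ and $\Pi_{n-1}>\hi_n$, a disorder occurs with probability $(\Pi_{n-1}-\hi_n)/\Pi_{n-1}$.
\item In all other cases $S_n=S_{n-1}$.
\end{itemize}

\begin{lemma}\label{reflect}
Under the reflecting mechanism $\Pi_n=\bP(S_n=1\mid\cF_n)$, and
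\begin{equation}\label{flows}
\begin{aligned}
\bP(S_{n-1}=0,S_n=1\mid\cF_{n-1})&=(\lo_n-\Pi_{n-1})^+,\\
\bP(S_{n-1}=1,S_n=0\mid\cF_{n-1})&=(\Pi_{n-1}-\hi_n)^+ .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
If the first assertion holds at $n-1$, then \eqref{flows} follows from the definition. Hence $\bP(S_n=1\mid\cF_{n-1})=\widehat\Pi_n$, and the second equation in \eqref{Pi} is the Bayes formula.
\end{proof}

\section{Tracking with known intensities of disorders}\label{known}

\subsection{The least favourable mechanism}
We construct the barriers and a mechanism $\bP^*$ together, starting from $\Pi_0=\pi_0$. Suppose that this has been done up to the moment $n-1$, with $\Pi_{n-1}=\bP^*(S_{n-1}=1\mid\cF_{n-1})$. Let $F_y$ be the conditional law of $\Pi_{n-1}$ given $Y_{n-1}=y$, and let $p$ be its mean. Suppressing $y$, put
\[
q^\uparrow=(1-p)r_n^0,\qquad q^\downarrow=p\,r_n^1,\qquad p'=p+q^\uparrow-q^\downarrow .
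\]
Let $t^\uparrow$ be the largest and $t^\downarrow$ the smallest solution in $[0,1]$ of the respective equations
\begin{equation}\label{barriers}
\int(t^\uparrow-\pi)^+F_y(d\pi)=q^\uparrow,\qquad
\int(\pi-t^\downarrow)^+F_y(d\pi)=q^\downarrow .
\end{equation}
The integrals are continuous and monotone in $t^\uparrow$ and $t^\downarrow$, with ranges $[0,1-p]$ and $[0,p]$. So the solutions exist and are measurable in $y$.

\emph{Regular case, $t^\uparrow\le t^\downarrow$.} Take $\lo_n=t^\uparrow$, $\hi_n=t^\downarrow$, and make one step of the reflecting mechanism. By \eqref{flows} and \eqref{barriers} the condition \eqref{class} holds at $n$.

\emph{Degenerate case, $t^\uparrow>t^\downarrow$.} Take $\lo_n=\hi_n=p'$. Given $Y_{n-1}=y$, a step of the reflecting mechanism would produce upward and downward disorders with the probabilities
\[
\int(p'-\pi)^+F_y(d\pi)\quad\text{and}\quad\int(\pi-p')^+F_y(d\pi).
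\]
Their difference is $q^\uparrow-q^\downarrow$. Since $p'\le t^\uparrow$ or $p'\ge t^\downarrow$, one of them is at most its prescribed value, and therefore both are. If instead $S_n$ is drawn afresh, equal to $1$ with probability $p'$, an upward disorder has probability $(1-p)p'$. This is at least $q^\uparrow$, because $p'=(1-p)r_n^0+p(1-r_n^1)\ge r_n^0$. We use the mixture of these two steps, with weight depending on $y$, which gives exactly $q^\uparrow$. It has $\bP^*(S_n=1\mid\cF_{n-1})=p'=\widehat\Pi_n$, so a downward disorder has probability $q^\downarrow$.

In both cases $\Pi_n=\bP^*(S_n=1\mid\cF_n)$, and the construction continues. It gives $\bP^*\in\cM$ and barriers which are functions of $n$ and $Y_{n-1}$.

\begin{theorem}\label{intens}
Let $\Pi_n$ be computed by \eqref{Pi} with these barriers. The following hold for every mechanism in $\cM$ and every $n$.
\begin{itemize}
\item[(a)] If $h(y,\pi)$ is bounded, measurable and nondecreasing in $\pi$, then
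\begin{align*}
\bE[h(Y_n,\Pi_n);S_n=0]&\le\bE^*[h(Y_n,\Pi_n);S_n=0],\\
\bE[h(Y_n,\Pi_n);S_n=1]&\ge\bE^*[h(Y_n,\Pi_n);S_n=1].
\end{align*}
\item[(b)] Let $L$ be any loss on a finite ordered set of decisions, and let $\gamma(\pi)$ be the first decision which minimizes $(1-\pi)L(0,\cdot)+\pi L(1,\cdot)$. For every rule $g$,
\[
\bE L(S_n,\gamma(\Pi_n))\le\bE^*L(S_n,\gamma(\Pi_n))\le\bE^*L(S_n,g_n).
\]
Thus $\gamma(\Pi_n)$ is minimax and $\bP^*$ is least favourable.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{class}, the definition of a state and induction, the law of $(S_{n-1},Y_{n-1},S_n)$ is the same throughout $\cM$. For $n=0$ both assertions are equalities. Assume them at $n-1$. Let $\bar h(y,\pi)$ be the expectation of $h(Y_n,\Pi_n)$ after one step of \eqref{Pi} in regime $0$, started from $Y_{n-1}=y$, $\Pi_{n-1}=\pi$. This function is nondecreasing in $\pi$, and it is constant on $[0,\lo_n]$ and on $[\hi_n,1]$. Since $S_n$ is $\cH_{n-1}$-measurable,
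\begin{align*}
\bE[h(Y_n,\Pi_n);S_n=0]&=\bE[\bar h(Y_{n-1},\Pi_{n-1});S_n=0]\\
&\le\bE[\bar h(Y_{n-1},\Pi_{n-1});S_{n-1}=0]\\
&\quad+\bE[\bar h(Y_{n-1},1);S_{n-1}=1,S_n=0]\\
&\quad-\bE[\bar h(Y_{n-1},0);S_{n-1}=0,S_n=1].
\end{align*}
For $\bP^*$ this is an equality. Indeed, in the regular case its downward disorders occur only above $\hi_n$ and its upward disorders only below $\lo_n$, while in the degenerate case $\bar h$ does not depend on $\pi$. The last two terms are the same throughout $\cM$, and the first is largest for $\bP^*$ by the inductive assumption. This proves the first inequality. The second follows by exchanging the regimes.

(b) Let $\pi<\pi'$ and $\Delta_i=L(i,\gamma(\pi'))-L(i,\gamma(\pi))$. The affine function $(1-t)\Delta_0+t\Delta_1$ is nonnegative at $\pi$ and nonpositive at $\pi'$, so $\Delta_0\ge0\ge\Delta_1$. Thus (a) applies to $L(0,\gamma(\cdot))$ and to $-L(1,\gamma(\cdot))$, and gives the left inequality. The right one holds because $\Pi_n$ is the \emph{a posteriori} probability under $\bP^*$.
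\end{proof}

\subsection{Remarks}
The barriers are computed forwards in time and depend neither on the loss nor on a horizon. The class $\cM$ contains the model in which $(S_n,X_n)$ is a Markov chain with the intensities \eqref{class}. For independent observations and constant $\zeta$ it contains every \emph{a priori} distribution with the given one-step probabilities, whatever the dependence between the lengths of the segments.

\section{Tracking without \emph{a priori} information}\label{free}

Condition (H) is assumed throughout this section.

\subsection{Equivalent testing problem}
Let $z_1,z_2,\ldots$ be independent with the law $Q_i$ under $P_i$, and let $Z_m=z_1+\dots+z_m$. A \emph{test} is a possibly randomized pair $(T,\delta)$, where $T\ge1$ is a stopping time with $E_0T,E_1T<\infty$ and $\delta\in\{0,1\}$ is decided at $T$. Its \emph{characteristics} are
\begin{equation}\label{char}
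\alpha_i=P_i(\delta\ne i),\qquad d_i=E_iT-1=\sum_{m\ge1}P_i(T>m).
\end{equation}
A \emph{reversal} of the test is a rule which, at each moment $n$, applies it to $\xi_n,\xi_{n-1},\ldots,\xi_1$. If the test stops within these $n$ values, then $g_n=\delta$. Otherwise $g_n$ is an arbitrary function of them.

\begin{lemma}\label{reversal}
Every reversal of a test attains the characteristics of that test.
\end{lemma}

\begin{proof}
Fix $i$, and let $e_n(\xi_1,\ldots,\xi_n)$ be the probability, over the randomization, that $g_n\ne i$. Let $e_{n,m}$ be the integral of $e_{n+m}$ over its last $m$ arguments with respect to $Q_i^m$. Put $\epsilon_m=P_i(T\le m,\delta\ne i)$. The reversed test reads those $m$ arguments first, so
\[
0\le e_{n,m}-\epsilon_m\le P_i(T>m).
\]
Consequently
\[
H^i_n=\sum_{m\ge1}(e_{n,m}-\epsilon_m)\in[0,d_i],\qquad n\ge0 .
\]
On $\{S_n=i\}$ we have $\bE(e_{n,m}\mid\cH_{n-1})=e_{n-1,m+1}$. Since $\epsilon_0=0$ and $\epsilon_m\uparrow\alpha_i$, on this event
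\begin{equation}\label{drift}
\bE(e_n+H^i_n\mid\cH_{n-1})=\sum_{m\ge0}(e_{n-1,m+1}-\epsilon_m)=H^i_{n-1}+\alpha_i .
\end{equation}
Multiply by $\one_{\{S_n=i\}}$, take expectations and add over $n\le N$. The sum telescopes on each segment, and
\begin{equation}\label{identity}
\bE M_i-\alpha_i\bE N_i=\bE\sum_{[l,m]}(H^i_{l-1}-H^i_m),
\end{equation}
where $[l,m]$ runs over the segments of type $i$. Each term is at most $d_i$.
\end{proof}

For real $a\le b$ and any real $W_0$, let $g^{a,b}_n=\one_{\{W_n>0\}}$, where $W_n$ is given by \eqref{W} with the constant barriers $a,b$. With this rule we associate Wald's test
\begin{equation}\label{sprt}
T=\inf\{m\ge1: Z_m\notin(-b,-a]\},\qquad \delta=\one_{\{Z_T>-a\}} .
\end{equation}
Its expected sample sizes are finite, by \eqref{chernoff} in the Appendix.

\begin{lemma}\label{dual}
The rule $g^{a,b}$ is a reversal of the test \eqref{sprt}. For this rule $H^i_n=h_i(W_n)$, where $h_0$ is nondecreasing, $h_1$ is nonincreasing, and
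\[
(h_0,h_1)=(0,d_1)\ \text{ on }(-\infty,a],\qquad (h_0,h_1)=(d_0,0)\ \text{ on }[b,\infty).
\]
\end{lemma}

\begin{proof}
For real $w$ and $z$, the inequality $\min\{b,\max\{a,w\}\}+z>0$ is true if $z>-a$, false if $z\le-b$, and otherwise equivalent to $w+z>0$. Apply this successively to $(w,z)=(W_{n-1},\xi_n)$, $(W_{n-2},\xi_n+\xi_{n-1})$, and so on. This gives the first assertion.

The quantity $e_{n,m}$ depends only on $W_n$, and monotonically, because the recursion \eqref{W} is monotone. If the reversed test started at $n+m$ has not stopped after $m$ values, their sum $z$ lies in $(-b,-a]$, and $g_{n+m}^{a,b}=\one_{\{W_n+z>0\}}$. This decision is $0$ when $W_n\le a$ and $1$ when $W_n\ge b$. In these two cases $e_{n,m}-\epsilon_m$ is $0$ if the decision is $i$, and $P_i(T>m)$ if it is not.
\end{proof}

The next lemma goes in the opposite direction, from tracking to testing. Apply the construction of Section~\ref{known} with constant $\zeta$ and constant intensities $r^0,r^1>0$, $r^0+r^1\le1$, starting from the stationary distribution. Thus
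\begin{equation}\label{stationary}
\bP^*(S_n=i)=p_i=\frac{r^{1-i}}{r^0+r^1},\qquad q^\uparrow=q^\downarrow=q=p_0r^0=p_1r^1 .
\end{equation}
Let an error in regime $i$ cost $u_i>0$. The smallest expected cost of a decision at the moment $n$ is
\[
\psi_n(u_0,u_1)=\bE^*\min\{u_0(1-\Pi_n),u_1\Pi_n\}.
\]

\begin{lemma}\label{bellman}
For each $n\ge1$ there is a test whose characteristics satisfy
\[
\psi_n(u_0,u_1)=\sum_{i=0}^1u_i(p_i\alpha_i+q\,d_i).
\]
If $r^0+r^1=1$, it can be taken with $T=1$.
\end{lemma}

\begin{proof}
Define $\phi_n$ as $\psi_n$, with $\widehat\Pi_n$ in place of $\Pi_n$. Given $\cF_{n-1}$, the law of $\xi_n$ is $(1-\widehat\Pi_n+\widehat\Pi_ne^z)Q_0(dz)$. Hence
\begin{equation}\label{b1}
\psi_n(u_0,u_1)=\int\phi_n(u_0,u_1e^z)\,Q_0(dz).
\end{equation}
The barriers are now nonrandom. With $t=u_0/(u_0+u_1)$ we have
\begin{equation}\label{b2}
\phi_n(u_0,u_1)=
\begin{cases}
u_0p_0&\text{if }t\le\lo_n,\\
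u_1p_1&\text{if }t\ge\hi_n,\\
q(u_0+u_1)+\psi_{n-1}(u_0,u_1)&\text{if }\lo_n<t<\hi_n .
\end{cases}
\end{equation}
In the first two cases the same term of the minimum is always the smaller one. In the third the step is regular. Replacing $\Pi_{n-1}$ by $\widehat\Pi_n$ then increases the minimum by $u_1(\lo_n-\Pi_{n-1})^++u_0(\Pi_{n-1}-\hi_n)^+$, and \eqref{barriers} applies.

Consider the test which stops at the first $m\ge1$ with
\[
\frac{u_0}{u_0+u_1e^{Z_m}}\notin(\lo_{n-m+1},\hi_{n-m+1}),
\]
and decides $1$ if this ratio is at most $\lo_{n-m+1}$, and $0$ otherwise. Since $\Pi_0$ is constant and $q>0$, the first step of the construction is degenerate, so $T\le n$. Iterating \eqref{b1} and \eqref{b2} we obtain
\[
\psi_n(u_0,u_1)=E_0\Big[u_0p_0\one_{\{\delta=1\}}+u_1p_1e^{Z_T}\one_{\{\delta=0\}}
+q\sum_{m=1}^{T-1}(u_0+u_1e^{Z_m})\Big].
\]
A change of measure gives the formula. If $r^0+r^1=1$, then $q=p_0p_1$. The inequalities $(p_1-\pi)^+\le p_1(1-\pi)$ and $(\pi-p_1)^+\le p_0\pi$ give $t^\uparrow\ge p_1\ge t^\downarrow$ at every step. So the barriers always coincide, and $T=1$.
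\end{proof}

\subsection{Solution of the tracking problem}

\begin{theorem}\label{main}
Assume \textup{(H)}.
\begin{itemize}
\item[(a)] A vector $(\alpha_0,\alpha_1,d_0,d_1)$ is attained by some rule if and only if there is a test with
\[
P_i(\delta\ne i)\le\alpha_i,\qquad E_iT\le1+d_i,\qquad i=0,1 .
\]
\item[(b)] Let $a\le b$ be real, and let $(\alpha_0,\alpha_1,d_0,d_1)$ be the characteristics of Wald's test \eqref{sprt}. The rule $g^{a,b}$ attains them. If any rule attains $(\alpha_0',\alpha_1',d_0',d_1')$ with $\alpha_0'\le\alpha_0$ and $\alpha_1'\le\alpha_1$, then
\[
d_0'\ge d_0\quad\text{and}\quad d_1'\ge d_1 .
\]
\end{itemize}
The lower bounds remain true if a term $o(N)$ is allowed on the right of \eqref{attain}.
\end{theorem}

\begin{proof}
(a) Sufficiency is Lemma~\ref{reversal}. Let $\cT$ be the set of vectors for which a test as in (a) exists. It is closed and convex (Lemma~\ref{closed}), and it is preserved by increasing any coordinate. Suppose that a rule attains a vector outside $\cT$. By separation there are $\lambda_i,\eta_i\ge0$ such that
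\begin{equation}\label{sep}
\sum_i(\lambda_i\alpha_i+\eta_id_i)<\Psi,
\end{equation}
where $\Psi$ is the infimum of the same linear form on $\cT$. After a small increase we may assume that all the coefficients are positive.

Put $s=\max\{1,\eta_0/\lambda_0+\eta_1/\lambda_1\}$ and $r^i=\eta_i/(s\lambda_i)$. Take the mechanism \eqref{stationary} and $u_i=\lambda_i/p_i$, so that $u_iq=\eta_i/s$. Lemma~\ref{bellman} gives $\psi_n(u_0,u_1)\ge\Psi$ for all $n$. For $s=1$ this is immediate. For $s>1$ we have $r^0+r^1=1$, so the test of the lemma has zero delays, and their coefficients do not matter. Since $\bE^*N_i=Np_i$ and $\bE^*K_i=p_i+(N-1)q$,
\[
N\Psi\le\sum_iu_i\bE^*M_i\le N\sum_i(\lambda_i\alpha_i+\eta_id_i/s)+o(N).
\]
This contradicts \eqref{sep}.

(b) The first assertion follows from Lemmas~\ref{reversal} and~\ref{dual}. Fix $u>0$. The sequence $W_n+\log u$ is the two-barrier statistic with the barriers $a+\log u$ and $b+\log u$. Consider its reflecting mechanism. By Lemma~\ref{reflect} the \emph{a posteriori} odds of regime $1$ are $ue^{W_n}$. Therefore $g^{a,b}$ minimizes $\bE(uM_0+M_1)$ over all rules.

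Under this mechanism an upward disorder at $n$ requires $W_{n-1}<a$, and a downward one requires $W_{n-1}>b$. By Lemma~\ref{dual}, every term in \eqref{identity} equals $d_i$, except possibly those of the first and the last segment. So for $g^{a,b}$
\[
\bE M_i=\alpha_i\bE N_i+d_i\bE K_i+O(1).
\]
We compare this with the competing rule, and use $\alpha_i'\le\alpha_i$ and $|K_0-K_1|\le1$. The result is
\begin{equation}\label{compare}
\big[u(d_0'-d_0)+(d_1'-d_1)\big]\,\bE K_0\ge-o(N).
\end{equation}

It remains to see that $\bE K_0$ grows linearly. Choose $\varepsilon>0$ such that $Q_i(\varepsilon,\infty)>0$ for both $i$, and an integer $m$ with $(m-1)\varepsilon\ge b-a$. For $n\ge m$, the variables $\xi_{n-m+1},\ldots,\xi_n$ all exceed $\varepsilon$ with probability bounded away from zero, and then $W_n>b+\varepsilon$. By \eqref{flows}, the probability of a downward disorder at $n+1$ is also bounded away from zero.

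Thus \eqref{compare} gives $u(d_0'-d_0)+(d_1'-d_1)\ge0$ for every $u>0$. Let $u\to\infty$ and $u\to0$.
\end{proof}

\begin{corollary}[Wald and Wolfowitz~\cite{ww}]
If the error probabilities of a test $(T',\delta')$ do not exceed those of the test \eqref{sprt}, then $E_0T'\ge E_0T$ and $E_1T'\ge E_1T$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main}(b) to a reversal of $(T',\delta')$.
\end{proof}

The minimax number of errors can also be read off from the testing problem. Put
\[
\mathcal R_N(k)=\inf_g\ \sup_{\bE\kappa\le k}\bE(M_0+M_1),\qquad
v(\rho)=\inf\Big\{\max(\alpha_0,\alpha_1)+\frac\rho2(d_0+d_1)\Big\},
\]
where the last infimum is over the characteristics of tests.

\begin{corollary}
For all $N\ge1$ and $k>0$,
\[
Nv(k/N)\le\mathcal R_N(k)\le(1+2/k)\,Nv(k/N).
\]
\end{corollary}

\begin{proof}
The upper bound follows from Lemma~\ref{reversal} and $K_i\le\kappa/2+1$. For the lower bound take positive $p_0,p_1$ with sum one, $q=\min\{k/(2N),p_0p_1\}$ and $r^i=q/p_i$. The mechanism \eqref{stationary} has $\bE^*\kappa=2qN\le k$, and $r^0+r^1=1$ if $q=p_0p_1$. In either case Lemma~\ref{bellman} gives
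\[
\frac{\mathcal R_N(k)}N\ge\inf_{\text{tests}}\Big\{p_0\alpha_0+p_1\alpha_1+\frac k{2N}(d_0+d_1)\Big\}.
\]
The right side is continuous in $p_0\in[0,1]$. The characteristics of tests form a convex set, so by the minimax theorem its supremum is $v(k/N)$.
\end{proof}

\subsection{Remarks}

\begin{remark}
Let $X_n\in\{0,1\}$ differ from $S_n$ with probability $\varepsilon\in(0,1/2)$, and put $\beta=(1-\varepsilon)/\varepsilon$. Take $b=-a=(m-\frac12)\log\beta$ and $W_0=a$. Then $g^{a,b}$ is a counter with $2m$ positions, which moves up after a one and down after a zero, saturates at both ends, and reports the half in which it stands. The gambler's ruin formulae give
\[
\alpha_0=\alpha_1=\frac1{1+\beta^m},\qquad
d_0=d_1=\frac m{1-2\varepsilon}\cdot\frac{\beta^m-1}{\beta^m+1}-1 .
\]
No rule with these error rates has a smaller delay, however much memory it uses.
\end{remark}

One motivation of~\cite{sza} is production of three sorts, where the middle sort may be skipped. If the quality can also improve, the following case is solved exactly. Let $f$ be a positive log-concave density on the line. Let $X_n$ have the conditional density $f(\cdot-\vartheta_n)$, where the sort $\vartheta_n\in\{0,\ldots,s\}$ is chosen by an arbitrary mechanism. For $j=1,\ldots,s$ let $W^j$ be the statistic \eqref{W} for the sorts $j-1$ and $j$, with the same $a,b,W_0$ for all $j$. Put $g_n=\#\{j:W_n^j>0\}$.

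\begin{corollary}
For each $j$, the decisions $\one_{\{g_n\ge j\}}$ satisfy \eqref{attain} for $S_n=\one_{\{\vartheta_n\ge j\}}$, with the characteristics of Wald's test \eqref{sprt} of $f$ against $f(\cdot-1)$. No rule whose two error rates at the boundary $j$ are at most these has a smaller delay of either kind at that boundary.
\end{corollary}

\begin{proof}
By log-concavity, $\log\{f(x-j)/f(x-j+1)\}$ is nondecreasing in $x$ and nonincreasing in $j$. Hence $W^1_n\ge\dots\ge W^s_n$, and $\{g_n\ge j\}=\{W^j_n>0\}$. The log-likelihood ratio used in $W^j$ is stochastically at least $Q_1$ when $\vartheta_n\ge j$, and at most $Q_0$ when $\vartheta_n<j$. By the monotonicity in Lemma~\ref{dual}, the left side of \eqref{drift} is at most the right side, which suffices for \eqref{attain}. For the lower bound apply Theorem~\ref{main}(b) to the mechanisms which use only the sorts $j-1$ and $j$.
\end{proof}

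The lower bounds in Theorem~\ref{main} use disorders which depend on the observations. For symmetric barriers, excluding such disorders gains at most a constant, whereas $d_i\to\infty$ as $b\to\infty$. The proof is in the Appendix.

\begin{proposition}\label{nonrandom}
There is a constant $C$, depending only on $Q_0$ and $Q_1$, with the following property. Let $a=-b\le0$, and let $(\alpha_0,\alpha_1,d_0,d_1)$ be the characteristics of \eqref{sprt}. If a rule satisfies \eqref{attain} with $(\alpha_0,\alpha_1,d_0',d_1')$ for all nonrandom sequences $(S_n)$ and all $N$, then $d_i'\ge d_i-C$ for $i=0,1$.
\end{proposition}

\section{Markov segments and costs of alarms}

\subsection{Equivalent control problem}
We return to arbitrary kernels and consider the problem of Subsection~\ref{third}. First let each disorder have a price $c\ge0$, so that the payoff is $\bE(\mathcal L-c\kappa)$. Put $\widetilde V_{N+1}=0$ and $m_\pi(x,y)=(1-\pi)f_x^0(y)+\pi f_x^1(y)$. For $n=N,\ldots,1$, $\gamma\in G$ and $\pi\in[0,1]$ define
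\begin{align}
J_n(y,\gamma,\pi)&=\min_{\gamma'\in G}\big\{(1-\pi)L_n(0,y,\gamma,\gamma')+\pi L_n(1,y,\gamma,\gamma')+\widetilde V_{n+1}(y,\gamma',\pi)\big\},\label{J}\\
V_n(x,\gamma,\pi)&=\int J_n\Big(y,\gamma,\frac{\pi f^1_x(y)}{m_\pi(x,y)}\Big)m_\pi(x,y)\,\mu(dy),\label{V}\\
\widetilde V_n(x,\gamma,\pi)&=\max_{\pi'\in[0,1]}\big\{V_n(x,\gamma,\pi')-c|\pi'-\pi|\big\}.\label{Vt}
\end{align}
Recursions of this kind are familiar from games in which the informed player controls the state (see Renault~\cite{ren}). Here the maximization in \eqref{Vt} turns out to be a reflection.

The likelihood ratio may have atoms, so ties need care. A \emph{marked point} is a pair $z=(\pi,\pm)$ with $\pi\in[0,1]$, other than $(0,-)$ and $(1,+)$. For a concave Lipschitz function $V$ on $[0,1]$, let $V[z]$ be its tangent at $\pi$ from the marked side. This is an affine function, determined by its values $V[z](0)$ and $V[z](1)$.

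\begin{lemma}\label{tangent}
The functions \eqref{J}--\eqref{Vt} are measurable and bounded. They are concave and uniformly Lipschitz in $\pi$. Moreover, with the other arguments fixed:
\begin{itemize}
\item[(i)] For every $z$ there is a $\gamma'$ for which the expression in braces in \eqref{J} has the tangent $J_n[z]$ at $z$.
\item[(ii)] If $z_y$ is the point $\pi f_x^1(y)/m_\pi(x,y)$ with the mark of $z$, then
\[
V_n[z](i)=\int J_n(y,\gamma,\cdot)[z_y](i)\,f^i_x(y)\,\mu(dy),\qquad i=0,1.
\]
\item[(iii)] Let $\lo$ be the smallest maximizer of $V_n(\pi)-c\pi$, and $\hi$ the largest maximizer of $V_n(\pi)+c\pi$. Then $\lo\le\hi$, and the maximum in \eqref{Vt} is attained at $\hat\pi=\min\{\hi,\max\{\lo,\pi\}\}$. For each $z=(\pi,\pm)$ one can give $\hat\pi$ a random mark so that the resulting point $\hat z$ satisfies
\begin{equation}\label{promise}
E\,V_n[\hat z](j)\le\widetilde V_n[z](i)+c\,\one_{\{i\ne j\}},\qquad i,j\in\{0,1\}.
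\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
We use backward induction. A finite minimum preserves the stated regularity. Its one-sided derivative at a point is that of one of the functions attaining the minimum there. This gives (i).

Fix $x,y$ with $f^0_x(y)>0$. The transformation $J\mapsto m_\pi J(\pi f_x^1(y)/m_\pi)$ preserves order. It takes the affine function with end values $l_0,l_1$ to the one with end values $f^0_x(y)l_0$, $f^1_x(y)l_1$. Since $\pi\mapsto\pi f^1_x(y)/m_\pi$ is a smooth increasing bijection of $[0,1]$, the transformation preserves concavity and one-sided tangency. The resulting slopes are bounded by a constant times $f^0_x(y)+f^1_x(y)$. Dominated convergence gives (ii) and the regularity of $V_n$.

By concavity $\lo\le\hi$, the function $V_n(\pi)-c\pi$ is nonincreasing to the right of $\lo$, and $V_n(\pi)+c\pi$ is nondecreasing to the left of $\hi$. Hence $\hat\pi$ is a maximizer in \eqref{Vt}. The function $\widetilde V_n$ equals $V_n$ on $[\lo,\hi]$, has slope $c$ on $[0,\lo]$, and has slope $-c$ on $[\hi,1]$. It is concave with slopes in $[-c,c]$. For \eqref{promise} it therefore suffices to achieve $E\,V_n[\hat z]\le\widetilde V_n[z]$ on $[0,1]$.

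Suppose that $\pi<\lo$ or $z=(\lo,-)$, so that $\lo>0$. Then $\widetilde V_n[z]$ is the line of slope $c$ through $(\lo,V_n(\lo))$. If $\lo<1$, then $c$ lies between the one-sided derivatives of $V_n$ at $\lo$, and we draw the mark so that the mean slope is $c$. If $\lo=1$, the tangent $V_n[(1,-)]$ has slope at least $c$, so it lies below that line on $[0,1]$. The case $\pi>\hi$ or $z=(\hi,+)$ is symmetric. In the remaining cases $V_n[z]=\widetilde V_n[z]$, and we take $\hat z=z$.

All the maxima, extreme maximizers and one-sided derivatives used here are measurable in the other arguments, because the functions are continuous in $\pi$.
\end{proof}

\subsection{Solution of the problem}
Let $\lo_n,\hi_n$ be the points of Lemma~\ref{tangent}(iii) for $V_n(X_{n-1},g_{n-1},\cdot)$. The rule $g^c$ keeps the statistic \eqref{Pi}, with $\Pi_0=\pi_0$, together with a mark. Denote the marked value of $\Pi_n$ by $z_n$; the first mark is any admissible one. At the moment $n$ the rule replaces $z_{n-1}$ by $\hat z$ as in (iii), applies the Bayes formula keeping the mark, and takes the first decision with the property (i). Thus the randomization serves only to choose among the minimizers in \eqref{J}. Put $V^*(c)=\widetilde V_1(x_0,g_0,\pi_0)$.

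\begin{theorem}\label{general}
In the problem of Subsection~\ref{third} the following hold.
\begin{itemize}
\item[(a)] The rule $g^c$ gives $\bE(\mathcal L-c\kappa)\le V^*(c)$ for every mechanism. The reflecting mechanism with the barriers $\lo_n,\hi_n$ gives $\bE(\mathcal L-c\kappa)\ge V^*(c)$ for every rule.
\item[(b)] For every $k>0$,
\[
\min_g\ \sup_{\bE\kappa\le k}\bE\mathcal L=\min_{c\ge0}\{V^*(c)+ck\},
\]
and $g^c$ is minimax for any minimizing $c$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) For the rule $g^c$ put $\Gamma_n=\widetilde V_{n+1}(X_n,g_n,\cdot)[z_n](S_n)$. Then $\Gamma_N=0$ and $\bE\Gamma_0=V^*(c)$. By (i),
\[
L_n(S_n,X_n,g_{n-1},g_n)+\Gamma_n=J_n(X_n,g_{n-1},\cdot)[z_n](S_n).
\]
Condition on $U$ and on the observations and marks up to $n-1$. This fixes $S_n$, while the new mark is drawn independently. By (ii) and \eqref{promise}, the conditional expectation of the right side is at most $\Gamma_{n-1}+c\one_{\{S_n\ne S_{n-1}\}}$. Summation over $n$ gives the first inequality.

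Now take the reflecting mechanism and any rule, and condition on the randomization of the rule. The barriers become $\cF_{n-1}$-measurable, so Lemma~\ref{reflect} applies. Given $\cF_{n-1}$, a disorder at $n$ has probability $|\widehat\Pi_n-\Pi_{n-1}|$. Hence, by (iii), \eqref{V} and \eqref{J},
\begin{align*}
\bE\widetilde V_n(X_{n-1},g_{n-1},\Pi_{n-1})
&=\bE J_n(X_n,g_{n-1},\Pi_n)-c\,\bP(S_n\ne S_{n-1})\\
&\le\bE L_n(S_n,X_n,g_{n-1},g_n)-c\,\bP(S_n\ne S_{n-1})\\
&\qquad+\bE\widetilde V_{n+1}(X_n,g_n,\Pi_n).
\end{align*}
Summation gives the second inequality.

(b) By (a), $V^*(c)$ is the value of a game with payoff $\bE(\mathcal L-c\kappa)$. It is therefore Lipschitz in $c$, and it is bounded below because $\kappa=0$ is possible. So the minimum over $c$ is attained. The rule $g^c$ has $\bE\mathcal L\le V^*(c)+ck$ whenever $\bE\kappa\le k$.

Conversely, fix a rule and let $B(t)=\sup_{\bE\kappa\le t}\bE\mathcal L$ for $t\ge0$. Mechanisms can be mixed, so $B$ is concave. It is also finite and nondecreasing, and thus has a supergradient $c\ge0$ at $k>0$. For every mechanism $\bE(\mathcal L-c\kappa)\le B(k)-ck$. By (a), $B(k)\ge V^*(c)+ck$.
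\end{proof}

\begin{remark}
If $\mathcal L$ is the number of errors, the barriers depend only on $n$ and $X_{n-1}$. The decision is then given by the sign of $W_n$, and by the mark when $W_n=0$. Stopping problems are also covered. Let the decisions be ``wait'' and ``stopped'', with the loss $-1$ for stopping in regime $1$ and a prohibitive loss for resuming. This is a minimax version, for two recurring regimes, of the problem in~\cite{sza} of stopping between the disorders.
\end{remark}

\section{Final remarks}

In all three formulations the evidence about the earlier disorders is carried by one number, however many of them there have been. Uncertainty about their law enters only through the two barriers.

Several questions are not settled here. Lemma~\ref{reversal} extends to any finite number of laws of independent observations, but our lower bounds rely on the order structure of two regimes. For nonrandom moments of disorders we have proved optimality only up to an additive constant. Finally, our losses are additive in time, so the probability of detecting all the disorders at once, the second criterion of~\cite{sza}, is not covered.

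\appendix
\section{Auxiliary facts on tests}

\subsection{The set of characteristics}

\begin{lemma}\label{closed}
The set $\cT$ of the vectors which dominate, coordinate by coordinate, the characteristics of some test is convex and closed.
\end{lemma}

\begin{proof}
Convexity follows by randomizing between tests. A test is described by the conditional probabilities $t_{m,j}(z_1,\ldots,z_m)\ge0$ of stopping at $m$ with the decision $j$. Conversely, any such family whose partial sums are at most one defines a randomized procedure, possibly with $T=\infty$.

Take a convergent sequence in $\cT$ and corresponding tests. Along a subsequence each $t_{m,j}$ converges in the weak$^*$ topology of $L^\infty(Q_0^m)$, and the constraints pass to the limit. Since $Q_1^m$ is equivalent to $Q_0^m$, all the probabilities $P_i(T=m,\delta=j)$ and $P_i(T>m)$ converge. By Fatou's lemma, the quantities \eqref{char} of the limiting procedure are dominated by the limiting vector. In particular $E_iT<\infty$, so the limit is a test.
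\end{proof}

\subsection{Nonrandom moments of disorders}
Put $\varrho=E_1e^{-z_1/2}=E_0e^{z_1/2}$. Since $Q_0\ne Q_1$, we have $\varrho<1$. Markov's inequality gives
\begin{equation}\label{chernoff}
P_1(Z_m\le t)\le e^{t/2}\varrho^m,\qquad P_0(Z_m\ge-t)\le e^{t/2}\varrho^m .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{nonrandom}]
We treat $i=1$; the other case is symmetric. Below, $C$ denotes constants depending only on $\varrho$. By \eqref{chernoff},
\begin{equation}\label{green}
\sum_{m\ge0}P_1(Z_m\le t)\le C(1+t),\qquad t\ge0,
\end{equation}
and there is a positive integer $l\le C(1+b)$ with $\sum_{m>l}P_1(T>m)\le1$. A change of measure at $T$ gives $\alpha_0,\alpha_1\le e^{-b}$.

Let $\bE_0$ refer to the sequence $S\equiv0$. For this sequence \eqref{attain} reads
\[
\sum_{n=1}^N\bE_0\one_{\{g_n=1\}}\le e^{-b}N+d_0' .
\]
For the sequence $S_n=\one_{\{n>\theta\}}$ and the horizon $\theta+l$ it gives
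\[
\sum_{m=1}^l\bE_0\big[e^{\xi_{\theta+1}+\dots+\xi_{\theta+m}};\,g_{\theta+m}=0\big]\le e^{-b}l+d_1' .
\]
Add the latter inequalities for $\theta=0,\ldots,N-1$ to $e^b$ times the former. Put $\Sigma_m=\sum_{j=1}^me^{Z_j}$. For each $n\in[l,N]$, the terms containing $g_n$ add up to at least $E_0\min\{\Sigma_l,e^b\}$. Dividing by $N$ and letting $N\to\infty$, we obtain
\begin{equation}\label{lowb}
d_1'+C\ge E_0\min\{\Sigma_l,e^b\}\ge\sum_{m=1}^lE_0[e^{Z_m};\Sigma_m\le e^b]=\sum_{m=1}^lP_1(\Sigma_m\le e^b).
\end{equation}
The last sum is at least $d_1-1-\sum_{m\ge1}P_1(T>m,\Sigma_m>e^b)$.

On $\{T>j\}$ we have $E_1(T-j\mid z_1,\ldots,z_j)\le C(1+b-Z_j)$, by \eqref{green}. Therefore
\begin{align*}
\sum_{m\ge1}P_1(T>m,\Sigma_m>e^b)&\le e^{-b}E_1\sum_{j=1}^{T-1}e^{Z_j}(T-j)\\
&\le C\sum_{j\ge1}E_1\big[e^{Z_j-b}(1+b-Z_j);\,Z_j\le b\big].
\end{align*}
By \eqref{green} and the strong Markov property, the expected number of visits of $(Z_j)$ to any interval of length one is at most $C$. So the last sum is at most $C\sum_{t=0}^\infty e^{-t}(2+t)$, which is a constant. Together with \eqref{lowb} this proves $d_1'\ge d_1-C$.
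\end{proof}

\end{document}
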